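# On the Smoothness of Regularizations Which Commute with Translations

Claude

*Autonomous unpublished manuscript*

*We ask how smooth a regularization of the bounded lipschitzian functions on a Banach space can be if it is only required to commute with translations and to converge uniformly. In infinite dimensions it cannot be three times Fréchet differentiable, and in an infinite dimensional Hilbert space it cannot be twice Fréchet differentiable. In $\ell_p$, $2<p<\infty$, it can be of class $C^2$. For $0<\alpha\le1$ it can have a locally $\alpha$-Hölder derivative exactly when the space has an equivalent norm with modulus of smoothness of power type $1+\alpha$.*

Bougeard, Penot, and Pommellet [6] begin their study of the infimal convolution
$$(f\,\square\,k)(x)=\inf_{w\in E}\,[f(w)+k(x-w)]$$
by weighing it against convolution with a mollifier. The mollifier yields $C^\infty$ functions but needs a finite dimension. The infimal convolution makes sense in any space and, applied twice in the manner of Lasry and Lions [16], yields $C^{1,1}$ functions on a Hilbert space. But the Moreau–Yosida approximates of a polyhedral function of two variables may already fail to be of class $C^2$ [6, Example 3.11]. Both processes commute with translations. Is there a third process with this property which has the scope of the one and the smoothness of the other?

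To leave out no candidate, let us call an *invariant regularization* on a Banach space $E$ any family $(T_\varepsilon)_{\varepsilon>0}$ of maps, taking bounded lipschitzian functions on $E$ to real functions on $E$, such that
$$T_\varepsilon\big(f(\cdot+a)\big)=(T_\varepsilon f)(\cdot+a)\quad(a\in E),\qquad \lim_{\varepsilon\to0}\|T_\varepsilon f-f\|_\infty=0 .$$
No linearity, monotonicity, or continuity of $T_\varepsilon$ is assumed. We attribute to the regularization any smoothness shared by all the functions $T_\varepsilon f$.

In Section 1 we show that the answer is negative. No infinite dimensional Banach space has an invariant regularization which is three times differentiable, or of class $C^{2,\alpha}_{\rm loc}$ for some $\alpha>0$. A space containing $\ell_2$ has none which is twice differentiable, so the Lasry–Lions process cannot be improved in this respect. Section 2 characterizes the spaces having one of class $C^{1,\alpha}_{\rm loc}$.

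Sections 3 and 4 contain the main construction. It shows that Hilbert space, usually the best place for regularization, is not the best here: $\ell_p$, $2<p<\infty$, has an invariant regularization of class $C^2$. It also has an order preserving one which is twice differentiable. We do not know whether order preservation and continuity of the second derivative can be had together, nor which spaces have an invariant regularization of class $C^1$ or $C^2$ in general.

Without invariance the picture is quite different. On $\ell_2$ and $c_0$ there are $C^\infty$ approximations [5], and even lipschitzian analytic ones [1]. The obstruction of Nemirovskii and Semenov [17] in Hilbert space concerns *uniformly* continuous second derivatives, whereas ours involve no uniformity. In superreflexive spaces Cepedello Boiso [7] obtained Hölder derivatives with kernels which, as he points out, are not translation invariant. Johanis [13] then obtained them by combining infimal convolution with an insertion lemma of Ilmanen's type [4, 12, 15]. The sufficiency part of our Theorem 2.4 is essentially his argument in a canonical form. Section 4 rests on a version of this lemma with variable bounds.

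Spaces are real, and differentiable means Fréchet differentiable at each point. We write $C^{m,\alpha}_{\rm loc}$ for the $C^m$ functions whose $m$th derivative is locally $\alpha$-Hölder ($0<\alpha\le1$), and $C^{m,\alpha}$ when the Hölder condition is global. For a probability measure $\nu$ we set $(g*\nu)(x)=\int g(x+h)\,d\nu(h)$.

## 1. Regularization versus Periodicity

A *period* of $f$ is a vector $\gamma$ with $f(\cdot+\gamma)=f$. If each element of a subgroup $\Gamma$ of $E$ is a period, $f$ is said to be $\Gamma$-*periodic*.

**1.1. Proposition.** *Let $\mathscr C$ be a translation invariant class of functions on $E$. There is an invariant regularization with values in $\mathscr C$ iff each bounded lipschitzian $f$ is a uniform limit of members of $\mathscr C$ having all the periods of $f$.*

*Proof.* Each period of $f$ is a period of $T_\varepsilon f$. Conversely, choose one function $f$ in each orbit of the translation group, and choose $g_\varepsilon\in\mathscr C$ having the periods of $f$, with $|g_\varepsilon-f|\le\varepsilon$. Then $T_\varepsilon(f(\cdot+a))=g_\varepsilon(\cdot+a)$ is well defined. ∎

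For the smoothness classes we consider, the existence of an invariant regularization is preserved by isomorphisms and passes to closed subspaces. Indeed, a bounded $L$-lipschitzian function $f$ on a subspace $F$ has the extension
$$\min\Big(\sup f,\ \inf_{y\in F}\,[f(y)+L\|\cdot-y\|]\Big),$$
which keeps the periods of $f$. One regularizes this extension and restricts the result to $F$.

Small periods constrain the derivative. If $g$ is differentiable and $\Gamma$-periodic, and
$$\rho(h)=g(x+h)-g(x-h)-2\langle g'(x),h\rangle ,$$
then
$$2\langle g'(x),\gamma\rangle=-\rho(\gamma)\qquad(\gamma\in\Gamma).\tag{1}$$
By Taylor's formula, $\rho(h)=o(\|h\|^2)$ if $g$ is twice differentiable and $\rho(h)=O(\|h\|^3)$ if $g$ is three times differentiable. Likewise $\rho(h)=O(\|h\|^{m+\alpha})$ if $g\in C^{m,\alpha}_{\rm loc}$, $m=1,2$.

In Hilbert space a classical subgroup suffices. The mechanism is the one which spoils the differentiability of superposition operators on $L_2$.

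**1.2. Proposition.** *Let $\Gamma$ be the closed subgroup of integer valued functions in $L_2(0,1)$. Each twice differentiable $\Gamma$-periodic function is constant.*

*Proof.* Let $\xi=g'(x)\in L_2$. Applying (1) to the characteristic function of an interval $I$, we get $\int_I\xi=o(|I|)$, uniformly as $|I|\to0$. Dividing a given interval into $n$ equal parts and letting $n\to\infty$, we see that the integral of $\xi$ over it vanishes. Hence $\xi=0$. ∎

In a general space the subgroup has to be built. Enlarging a lattice step by step while keeping it away from a given point is a device familiar from the construction of weakly dense discrete subgroups (see Banaszczyk [3]). Here we must also control the size of the new generators.

**1.3. Theorem.** *Let $E$ be separable and let $1\le p<\infty$. Suppose that for each $n$ there are $e_1,\dots,e_n\in E$ with*
$$\|a\|_p\le\Big\|\sum a_ie_i\Big\|\le2\|a\|_p\qquad(a\in\mathbb R^n).\tag{2}$$
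*Then there is a closed subgroup $\Gamma\ne E$ with the following property: if $\xi\in E^*$, $s>p$, and $\langle\xi,\gamma\rangle=O(\|\gamma\|^s)$ as $\gamma\to0$ in $\Gamma$, then $\xi=0$.*

*Proof.* Vectors satisfying (2) can be found in any closed subspace $Y$ of finite codimension $m$. To see this, start from $n(m+1)$ such vectors in $E$, and in each of $n$ disjoint blocks of $m+1$ vectors take a combination lying in $Y$ whose coefficients have $\ell_p$-norm $1$.

Let $x_0$ be a unit vector and let $(z_j)_{j\ge1}$ be dense in the unit sphere. Starting from $\Gamma_0=\{0\}$ and $F_0=\mathbb Rx_0$, we construct increasing subgroups $\Gamma_j$ of increasing finite dimensional subspaces $F_j$.

At step $j$ choose a unit vector $v=v_j\notin F_{j-1}$ with $\|v-z_j\|\le1/j$. Set
$$\eta=2^{-j-2},\qquad L=4/d(v,F_{j-1}),\qquad M=3L/\eta ,$$
and take an integer $n=n_j\ge(L+4M)^j$. Let $Y$ be a closed subspace of finite codimension such that
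$$\|z\|\le(1+\eta)\|z+y\|\qquad(z\in F_{j-1}+\mathbb Rv,\ y\in Y).$$
The common kernel of finitely many functionals which almost norm $F_{j-1}+\mathbb Rv$ will do. Take $e_1,\dots,e_n\in Y$ satisfying (2), with arithmetic mean $\bar e$, and put
$$\gamma_i=\frac Ln\,v+Mn^{-1/p}(e_i-\bar e),\qquad \Gamma_j=\Gamma_{j-1}+\sum_i\mathbb Z\gamma_i .$$
Let $F_j$ be spanned by $F_{j-1}$, $v$, and the $e_i$.

We claim that $d(x_0,\Gamma_{j-1})\le d(x_0,\Gamma_j)+2\eta$. As $d(x_0,\Gamma_{j-1})\le1$, it suffices to consider elements $\gamma=\gamma'+\sum m_i\gamma_i$, with $\gamma'\in\Gamma_{j-1}$ and $m_i\in\mathbb Z$, for which $\|x_0-\gamma\|\le1$. Denoting by $\bar m$ the mean of the $m_i$, we have $x_0-\gamma=z+y$, where
$$z=x_0-\gamma'-L\bar m v,\qquad y=-Mn^{-1/p}\sum(m_i-\bar m)e_i .$$
Thus $\|z\|\le2$ and $\|y\|\le3$. Since $\|z\|\ge4|\bar m|$, we get $|\bar m|\le\frac12$. Hence $|m_i-\bar m|\ge|\bar m|$ for each $i$, and (2) gives $M|\bar m|\le3$, that is, $L|\bar m|\le\eta$. Therefore
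$$\|x_0-\gamma'\|\le\|z\|+\eta\le\|x_0-\gamma\|+2\eta ,$$
which proves the claim. It follows that the closure $\Gamma$ of $\bigcup\Gamma_j$ satisfies $d(x_0,\Gamma)\ge\frac12$.

The generators added at step $j$ satisfy $\sum\gamma_i=Lv_j$ and
$$\|\gamma_i\|\le(L+4M)n_j^{-1/p}\le n_j^{1/j-1/p},$$
while $L\ge4$ and $n_j\ge4^j$. So for $\xi$ and $s$ as in the statement, and $j$ large,
$$|\langle\xi,v_j\rangle|\le C\,n_j^{\,1+s/j-s/p}\longrightarrow0 .$$
Each tail of $(z_j)$ is dense in the sphere, whence $\xi=0$. ∎

**1.4. Corollary.** *Let $E$ be an infinite dimensional Banach space and let $0<\alpha\le1$.*

(a) *No invariant regularization on $E$ is three times differentiable or of class $C^{2,\alpha}_{\rm loc}$.*

(b) *If $E$ contains an isomorphic copy of $\ell_2$, none is twice differentiable.*

(c) *If $E$ contains an isomorphic copy of $c_0$, none is of class $C^{1,\alpha}_{\rm loc}$.*

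*Proof.* We may assume that $E$ is separable in (a), that $E=L_2(0,1)$ in (b), and that $E=c_0$ in (c). Condition (2) holds with $p=2$ in case (a), by Dvoretzky's theorem [9], and with $p=1$ in case (c).

By (1), Proposition 1.2, and Theorem 1.3, there is in each case a closed subgroup $\Gamma\ne E$ whose periodic functions of the stated smoothness are all constant. Such functions cannot approximate $\min(1,d(\cdot,\Gamma))$. ∎

## 2. Infimal Convolution Followed by Insertion

Let $\mathscr M$ be the set of finitely supported probability measures on $E$ with barycenter $0$. For $\nu\in\mathscr M$ put
$$\Delta_\nu g=g*\nu-g .$$
These operators commute. If $\nu_h$ has mass $\frac12$ at $h$ and at $-h$, then $2\Delta_{\nu_h}g$ is the usual second difference of $g$.

The next lemma is proved by comparing an envelope with an average of its translates. For constant bounds this idea is known; see [7, Theorem 7] for convex envelopes and [2, 15] for paraconvex ones. What we add is that the bounds may depend on the point, at a price which is small when the two given functions are close.

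**2.1. Lemma.** *Let $c:\mathscr M\to\mathbb R_+$, $b_\nu:E\to\mathbb R_+$ $(\nu\in\mathscr M)$, and $K\ge0$ be such that*
$$|\Delta_\nu b_{\nu'}|\le Kc(\nu)c(\nu')\qquad(\nu,\nu'\in\mathscr M).$$
*Let $v\le u$ be real functions with $\Delta_\nu u\le b_\nu$ and $\Delta_\nu v\ge-b_\nu$ for all $\nu$. If $K=0$, put $\sigma=0$. If $K>0$, suppose $u-v\le\delta$ for some $\delta>0$ and put $\sigma=(2K\delta)^{1/2}$.*

*Then there is a greatest function $w\le u$ such that $\Delta_\nu w\ge-b_\nu-\sigma c(\nu)$ for all $\nu$. It satisfies*
$$v\le w\le u,\qquad|\Delta_\nu w|\le b_\nu+\sigma c(\nu).$$
*If $u$ and the $b_\nu$ are $\Gamma$-periodic, so is $w$.*

*Proof.* Let $\mathscr G$ be the set of real functions $g\le u$ such that $g\le g*\nu+b_\nu+\sigma c(\nu)$ for all $\nu$. It contains $v$, and it contains its own supremum $w$. This gives the existence and periodicity of $w$, and the lower estimate.

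Fix $\nu'$ and let $g=w*\nu'-b_{\nu'}$. Then $g\le u*\nu'-b_{\nu'}\le u$, and
$$\Delta_\nu g=(\Delta_\nu w)*\nu'-\Delta_\nu b_{\nu'}\ge-b_\nu-\big(\sigma+2Kc(\nu')\big)c(\nu).$$
If $K=0$, then $g\in\mathscr G$, so $g\le w$, which is the upper estimate. If $K>0$, let $s=2Kc(\nu')/\sigma$. Then $(g+sv)/(1+s)\in\mathscr G$, so that
$$\Delta_{\nu'}w-b_{\nu'}=g-w\le s(w-v)\le s\delta=\sigma c(\nu').\qquad∎$$

Let $k:E\to\mathbb R_+$ be continuous, convex, and even, with $k(0)=0$. Suppose that
$$c_k(\nu):=\sup_x\Delta_\nu k(x)<\infty\qquad(\nu\in\mathscr M).$$
For $f:E\to\mathbb R$ bounded below, let $G_kf$ be the greatest minorant $g$ of $f\,\square\,k$ such that $\Delta_\nu g\ge-c_k(\nu)$ for all $\nu$. This process keeps the merits of the infimal convolution listed in [6, Section 1].

**2.2. Proposition.** *The function $G_kf$ exists and satisfies*
$$f\,\square\,k\,\square\,k\le G_kf\le f\,\square\,k\le f,\qquad|\Delta_\nu G_kf|\le c_k(\nu).\tag{3}$$
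*The map $G_k$ commutes with translations and preserves order and infima. If $f$ is convex, then $G_kf=f\,\square\,k$. If $f$ is lower semicontinuous and $k(x_n)\to0$ implies $x_n\to0$, then $f$ and $G_kf$ have the same minimizers.*

*Proof.* Let $u=f\,\square\,k$ and $v(x)=\sup_y[(u\,\square\,k)(y)-k(x-y)]$. Since $k$ is even and $k(0)=0$, we have $u\,\square\,k\le v\le u$.

Up to additive constants, $u$ is an infimum of translates of $k$ and $v$ is a supremum of translates of $-k$. Thus $\Delta_\nu u\le c_k(\nu)$ and $\Delta_\nu v\ge-c_k(\nu)$, and Lemma 2.1 with $K=0$ gives (3). Invariance and monotonicity follow from the definition, and the assertion on infima follows from (3).

If $f$ is convex, so is $u$, and $\Delta_\nu u\ge0$. Finally, a minimizer of $f$ minimizes $G_kf$ by (3). Conversely, if $G_kf(x)=\inf f$, there are $y_n,z_n$ with
$$f(z_n)+k(y_n-z_n)+k(x-y_n)\to\inf f .$$
Then $z_n\to x$ and $f(x)=\inf f$. ∎

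If $f$ is $L$-lipschitzian, (3) gives
$$0\le f-G_{k/\varepsilon}f\le2\sup_h\,[L\|h\|-\varepsilon^{-1}k(h)].$$
So $(G_{k/\varepsilon})_{\varepsilon>0}$ is an invariant regularization whenever $k$ is a convex function of the norm vanishing only at $0$. Its smoothness is read from the following standard fact.

**2.3. Lemma.** *Let $1<s\le2$ and let $g$ be bounded, with $|\Delta_{\nu_h}g|\le M\|h\|^s$ for all $h$. Then $g\in C^{1,s-1}$, and $\|g'\|$ is bounded in terms of $s$, $M$, and $\|g\|_\infty$.*

*Proof.* Fix $x$ and let $D(h)=g(x+h)-g(x)$. We have
$$|D(2h)+D(2h')-2D(h+h')|\le2M\|h-h'\|^s .$$
The case $h'=0$ shows that $A(h)=\lim_n2^nD(2^{-n}h)$ exists and that $|D(h)-A(h)|\le C_sM\|h\|^s$. The general case shows that $A$ is additive. Being bounded on the unit ball by $2\|g\|_\infty+C_sM$, it is linear and continuous, so $A=g'(x)$.

For $\|h\|=\|y-x\|$, the number $\langle g'(y)-g'(x),h\rangle$ is a signed sum of the three Taylor remainders from $x$ to $y$, from $y$ to $y+h$, and from $x$ to $y+h$. It is therefore $O(\|h\|^s)$, uniformly in $x$ and $y$. ∎

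**2.4. Theorem.** *For a Banach space $E$ and $0<\alpha\le1$, the following are equivalent:*

(a) *$E$ has an invariant regularization of class $C^{1,\alpha}_{\rm loc}$;*

(b) *$E$ has an equivalent norm whose modulus of smoothness is $O(t^{1+\alpha})$;*

(c) *for some equivalent norm and $k=\|\cdot\|^{1+\alpha}$, the family $(G_{k/\varepsilon})$ is an invariant regularization of class $C^{1,\alpha}$.*

*Proof.* For a norm as in (b), the derivative of $k=\|\cdot\|^{1+\alpha}$ is $\alpha$-Hölder on the unit sphere [8, Section IV.5], hence on $E$ by homogeneity. So $c_k(\nu)\le C\int\|h\|^{1+\alpha}d\nu$, and (c) follows from (3) and Lemma 2.3. Clearly (c) implies (a).

Assume (a). Composing an approximate of $\min(1,\|\cdot\|)$ with a smooth real function, we get a nonzero $C^{1,\alpha}_{\rm loc}$ function with bounded support. By Corollary 1.4(c), $E$ contains no isomorphic copy of $c_0$. A Banach space with these two properties satisfies (b), by a theorem of Fabian, Whitfield, and Zizler [10] (see also [8, Section V.3]). ∎

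## 3. Twice Differentiable Approximates in $\ell_p$

From now on $E=\ell_p$ with $2<p<\infty$. We denote by $P_N$ the projection onto the first $N$ coordinates, with $P_0=0$, and we set $Q_N=I-P_N$. Let $q=p/(p-2)$, and let $\Omega$ be the positive part of the unit ball of $\ell_q$, a weakly compact convex set. For a finitely supported probability measure $\nu$ put
$$V(\nu)=\Big\|\Big(\int h_i^2\,d\nu\Big)_i\Big\|_{p/2}=\max_{\omega\in\Omega}\int\sum_i\omega_ih_i^2\,d\nu,\qquad W(\nu)=\int\|h\|^p\,d\nu .$$

We shall use the convex kernel
$$k(x)=(1+\|x\|^p)^{1/p}-1 .$$
From the scalar inequality $|a+b|^p\le|a|^p+p|a|^{p-2}ab+C(|a|^{p-2}b^2+|b|^p)$ and the concavity of $s\mapsto(1+s)^{1/p}$ we obtain, for $\nu\in\mathscr M$,
$$\Delta_\nu k(x)\le C(1+\|x\|^p)^{1/p-1}\big(\|x\|^{p-2}V(\nu)+W(\nu)\big)\le C\big(V(\nu)+W(\nu)\big).\tag{4}$$

Let us call a bounded function $w$ *tame*, with constant $M$, if $|\Delta_\nu w|\le M(V(\nu)+W(\nu))$ for all $\nu\in\mathscr M$. By (3) and (4), $G_{k/\varepsilon}f$ is tame for each bounded $f$. We have $V(\nu_h)=\|h\|^2$ and $W(\nu_h)=\|h\|^p$. Using boundedness when $\|h\|\ge1$, we see from Lemma 2.3 that a tame function is lipschitzian and of class $C^{1,1}$.

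Tameness says more than this, because it involves all the measures of $\mathscr M$ and not only the $\nu_h$. For a differentiable function $g$ write
$$r_xg(h)=g(x+h)-g(x)-\langle g'(x),h\rangle .$$

**3.1. Lemma.** *If $w$ is tame with constant $M$, then for each $x$ there is a nonnegative $\omega\in\ell_q$ such that*
$$|r_xw(h)|\le M\Big(\sum_i\omega_ih_i^2+\|h\|^p\Big)\qquad(h\in E).$$
*In particular, if $h_n\to0$ weakly and $\|h_n\|\le t$, then $\limsup_n|w(x+h_n)-w(x)|\le Mt^p$.*

*Proof.* Let $\beta$ be a finitely supported probability measure with barycenter $a$. For $0<s<1$, let $\nu\in\mathscr M$ be the sum of $s\beta$ and a mass $1-s$ at the point $-sa/(1-s)$. Dividing the inequality $\Delta_\nu w(x)\le M(V(\nu)+W(\nu))$ by $s$ and letting $s\to0$, we get
$$\int r_xw\,d\beta\le M\big(V(\beta)+W(\beta)\big).$$
Let $S\subset E$ be finite. The minimax theorem, applied to $\Omega$ and the probability measures on $S$, gives $\omega\in\Omega$ such that
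$$r_xw(h)\le M\Big(\sum\omega_ih_i^2+\|h\|^p\Big)\qquad(h\in S).$$
By weak compactness of $\Omega$, one $\omega$ serves for all $h\in E$. Adding to it the sequence obtained for $-w$ gives the first assertion. The second follows because $\sum_i\omega_ih_{n,i}^2\to0$. ∎

Thus at each point the second order remainder is small in the remote coordinates. The other coordinates are handled by the usual convolution along a basis (see [11, Chapter 7]). Let $(Y_i)$ be independent random variables with a common $C^\infty$ density supported in $[-1,1]$, and let $\mu_\varepsilon$ be the law of $(\varepsilon2^{-i}Y_i)_{i\ge1}$. Its support is a compact subset of the closed ball of radius $\varepsilon$ in $E$.

**3.2. Lemma.** *Let $w\in C^{1,1}$ be bounded and let $g=w*\mu_\varepsilon$. Then $g\in C^{1,1}$, and each partial derivative $\partial_ig$ is of class $C^{1,1}$. Moreover, $g'$ is Fréchet differentiable at any point $x$ for which the numbers*
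$$a_N=\limsup_{h\to0,\ h\in Q_NE}\|h\|^{-2}|r_xg(h)|$$
*tend to $0$.*

*Proof.* Clearly $g\in C^{1,1}$. Integration by parts in the $i$th variable shows that $\partial_ig$ is the convolution of $w$ with a finite signed measure of compact support. Hence $\partial_ig\in C^{1,1}$.

Writing $h'=P_Nh$ and $h''=Q_Nh$, we deduce that
$$g(x+h)-g(x+h'')=\int_0^1\langle g'(x+h''+sh'),h'\rangle\,ds=\langle g'(x),h'\rangle+B_N(h)+o(\|h\|^2),$$
where $B_N$ is a continuous quadratic form. Therefore
$$\limsup_{h\to0}\|h\|^{-2}|r_xg(h)-B_N(h)|\le a_N .$$
It follows that $\|B_N-B_{N'}\|\le a_N+a_{N'}$. So $(B_N)$ converges to a continuous quadratic form $B$, and $\varphi:=r_xg-B$ is $o(\|h\|^2)$.

Let $L$ be a Lipschitz constant of $\varphi'$. For a unit vector $e$ and $\eta>0$,
$$|\langle\varphi'(h),e\rangle|\le\frac{|\varphi(h+\eta\|h\|e)-\varphi(h)|}{\eta\|h\|}+L\eta\|h\| .$$
For fixed $\eta$ the first term is $o(\|h\|)$, uniformly in $e$. As $\eta$ is arbitrary, $\varphi'(h)=o(\|h\|)$, which is the assertion. ∎

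**3.3. Theorem.** *For $2<p<\infty$, the formula*
$$T_\varepsilon f=(G_{k/\varepsilon}f)*\mu_\varepsilon$$
*defines an order preserving invariant regularization on $\ell_p$. Each $T_\varepsilon f$ is twice differentiable, with bounded second derivative.*

*Proof.* Invariance, monotonicity, and uniform convergence follow from Section 2. Convolution with a probability measure preserves tameness. Lemma 3.1, applied to $T_\varepsilon f$ at $x$, gives $a_N\le M\|Q_N\omega\|_q\to0$, and Lemma 3.2 applies. ∎

## 4. Continuity of the Second Derivative

The sequence $\omega$ of Lemma 3.1 depends on $x$ in an uncontrolled way. To reach the class $C^2$ we must make the remote coordinates negligible on a whole neighborhood of each point, without losing any period. This is where the variable bounds of Lemma 2.1 are needed.

Fix a subgroup $\Gamma$ of $E=\ell_p$. For $\nu\in\mathscr M$ let $P_n\nu$ be the image of $\nu$ under $P_n$, and put
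$$V_n(\nu)=V(P_n\nu)-V(P_{n-1}\nu)\ge0\qquad(n\ge1).$$
Then $\sum_nV_n(\nu)=V(\nu)$. Moreover, $V_n(P_N\nu)$ equals $V_n(\nu)$ for $n\le N$ and vanishes for $n>N$.

By a *weight* we mean a sequence $\lambda=(\lambda_n)_{n\ge1}$ of nonnegative $\Gamma$-periodic functions such that

(i) the $\lambda_n$ are uniformly bounded and tame with a common constant;

(ii) each point has a neighborhood on which all but finitely many $\lambda_n$ vanish.

By Lemma 2.3 the $\lambda_n$ have a common Lipschitz constant. The weights form a convex cone.

The next proposition is the key step. It trades the term $\kappa V$, which involves all the coordinates, for a term which locally involves only finitely many.

**4.1. Proposition.** *Let $w$ be bounded and $\Gamma$-periodic. Suppose that for some weight $\lambda$ and some $\kappa,M>0$,*
$$|\Delta_\nu w|\le\sum_n\lambda_nV_n(\nu)+\kappa V(\nu)+MW(\nu)\qquad(\nu\in\mathscr M).\tag{5}$$
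*Then for each $\eta>0$ there are a weight $\theta$ with values in $[0,1]$, a number $M'>0$, and a $\Gamma$-periodic function $\tilde w$ such that $|\tilde w-w|\le\eta$ and*
$$|\Delta_\nu\tilde w|\le\sum_n(\lambda_n+\kappa\theta_n)V_n(\nu)+\eta V(\nu)+M'W(\nu)\qquad(\nu\in\mathscr M).$$

*Proof.* The function $w$ is tame, with constant $M_0>0$, say. Let $t\in\,]0,1]$; it will be taken small at the end. The letter $C$ denotes constants which do not depend on $t$. Put
$$\delta=3M_0(14t)^p,\qquad c(\nu)=V(\nu)+t^{2-p}W(\nu),\qquad k_t(x)=\frac{k(2x/t)}{2^{1/p}-1}.$$
Then $k_t(x)\ge1$ for $\|x\|\ge t/2$, and by (4)
$$\Delta_\nu k_t\le Ct^{-2}c(\nu).\tag{6}$$

(a) *Sets on which the remote coordinates matter little.* Let $A_0=\varnothing$. For $N\ge1$ let $A_N$ be the set of points $z$ such that
$$|w(x+y)-w(x)|\le\delta\quad\text{whenever}\quad\|x-z\|\le6t,\quad y\in Q_NE,\quad\|y\|\le2t .$$
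These sets increase with $N$ and are invariant under $\Gamma$.

They cover $E$. Suppose that $z$ lies in none of them, and let $x_N,y_N$ violate the condition defining $A_N$. Then $y_N\to0$ weakly and, along a subsequence, $x_N$ has a weak limit $x$. Both $x_N-x$ and $x_N+y_N-x$ are weakly null and of norm at most $14t$. By Lemma 3.1,
$$\limsup|w(x_N+y_N)-w(x_N)|\le2M_0(14t)^p<\delta ,$$
a contradiction.

(b) *Cut-off functions.* Let $D_N=d(\cdot,A_N)$, with $D_N=+\infty$ if $A_N$ is empty. For $j=1,2,3$ let $\chi_{N,j}$ be the image under $G_{k_t}$ of the characteristic function of $\{D_N>jt\}$. By (3) and (6), $\chi_{N,j}$ is $\Gamma$-periodic, takes its values in $[0,1]$, and satisfies
$$\chi_{N,j}=0\ \text{ on }\{D_N\le jt\},\qquad\chi_{N,j}=1\ \text{ on }\{D_N\ge(j+1)t\},\qquad|\Delta_\nu\chi_{N,j}|\le Ct^{-2}c(\nu).\tag{7}$$
The second property holds because one of any two steps covering a distance $t$ has length at least $t/2$. Put
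$$\theta_n=\chi_{n-1,1},\qquad\pi_N=3\delta\,(\chi_{N,3}+1-\chi_{N-1,2})\ge0 .$$
If $z\in A_N$, then $\theta_n$ vanishes within distance $t$ of $z$ for all $n>N$. So $\theta$ is a weight.

(c) *An infimal convolution along the remote coordinates.* Call a pair $(N,y)$ *admissible at* $x$ if
$$N\ge1,\qquad D_N(x)\le5t,\qquad y\in Q_NE,\qquad\|y\|\le2t .$$
For such a pair $w(x+y)\ge w(x)-\delta$. Define the $\Gamma$-periodic function
$$u(x)=\inf\{w(x+y)+3\delta k_t(y)+\pi_N(x):\ (N,y)\text{ admissible at }x\}.$$
If $N$ is the least integer with $D_N(x)\le3t$, then $(N,0)$ is admissible and $\pi_N(x)=0$. Hence
$$w-\delta\le u\le w .$$

Fix $x$ and an admissible pair $(N,y)$ realizing the infimum within $\zeta$, where $0<\zeta<\delta$. Then $3\delta k_t(y)+\pi_N(x)<2\delta$. In view of (7) this forces
$$\|y\|<t/2,\qquad D_N(x)<4t,\qquad D_{N-1}(x)>2t .$$
The last inequality shows that $\theta_n(x)=1$ for $n\le N$. The first two show that $(N,y-Q_Nh)$ is admissible at $x+h$ when $\|h\|\le t$. For such $h$ we therefore have $u(x+h)\le\phi(h)$, where
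$$\phi(h)=w(x+y+P_Nh)+3\delta k_t(y-Q_Nh)+\pi_N(x+h).$$
Since $u\le\sup w$ and $\phi\ge\inf w$, it follows that for every $h\in E$
$$u(x+h)\le\phi(h)+2\|w\|_\infty t^{-p}\|h\|^p.\tag{8}$$

We now estimate $\Delta_\nu\phi(0)$. By (5) and the common Lipschitz constant of the $\lambda_n$, the first term of $\phi$ contributes
$$\begin{aligned}\Delta_{P_N\nu}w(x+y)&\le\sum_{n\le N}\big(\lambda_n(x+y)+\kappa\big)V_n(\nu)+MW(\nu)\\&\le\sum_n(\lambda_n+\kappa\theta_n)(x)\,V_n(\nu)+CtV(\nu)+MW(\nu).\end{aligned}$$
Neither $V$ nor $W$ increases when $\nu$ is replaced by its image under $-Q_N$. So by (6) and (7) the other two terms contribute at most $C\delta t^{-2}c(\nu)$.

Integrate (8) with respect to $\nu$, use $\phi(0)\le u(x)+\zeta$, and let $\zeta\to0$. We obtain
$$\Delta_\nu u\le b_\nu:=\sum_n(\lambda_n+\kappa\theta_n)V_n(\nu)+C(t+t^{p-2})V(\nu)+M_1W(\nu),$$
where $M_1$ depends on $t$ but not on $x$ or $\nu$.

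(d) *Insertion.* The function $-w$ satisfies (5) and leads to the same sets $A_N$. Applying (c) to it, we get $v$ with $w\le v\le w+\delta$ and $\Delta_\nu v\ge-b_\nu$. Thus
$$w-\delta\le v-\delta\le u+\delta\le w+\delta .$$
As $V+W\le c$, property (i) of $\lambda$ and (7) give
$$|\Delta_\nu b_{\nu'}|\le\sup_n|\Delta_\nu(\lambda_n+\kappa\theta_n)|\;V(\nu')\le Ct^{-2}c(\nu)c(\nu').$$
Lemma 2.1, applied to $v-\delta$ and $u+\delta$ with $K=Ct^{-2}$, yields a $\Gamma$-periodic function $\tilde w$ with
$$|\tilde w-w|\le\delta,\qquad|\Delta_\nu\tilde w|\le b_\nu+C\delta^{1/2}t^{-1}c(\nu).$$
Since $p>2$, the numbers $\delta$, $t+t^{p-2}$, and $\delta^{1/2}t^{-1}$ all tend to $0$ with $t$. It remains to take $t$ small enough. ∎

**4.2. Theorem.** *Let $2<p<\infty$. Each bounded lipschitzian function on $\ell_p$ is a uniform limit of $C^2$ functions which have all its periods and have bounded second derivatives. Consequently $\ell_p$ has an invariant regularization of class $C^2$.*

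*Proof.* Let $f$ be bounded and $L$-lipschitzian, let $\Gamma$ be its group of periods, and let $\varepsilon>0$. For $\varepsilon'$ small, $w_0=G_{k/\varepsilon'}f$ is tame, $\Gamma$-periodic, and within $\varepsilon$ of $f$. It satisfies (5) with the weight $\lambda^0=0$ and some $\kappa_0>0$.

For $j\ge1$ put $\kappa_j=2^{-j}\min(\kappa_0,\varepsilon)$. Applying Proposition 4.1 repeatedly, with $\eta=\kappa_{j+1}$ at step $j$, we get $\Gamma$-periodic functions $w_j$ satisfying (5) with weights $\lambda^j$ and constants $\kappa_j$, $M_j$, where
$$|w_{j+1}-w_j|\le\kappa_{j+1},\qquad\lambda^j_n\le\lambda^{j+1}_n\le\lambda^j_n+\kappa_j .$$
The $w_j$ converge uniformly to a $\Gamma$-periodic function $w$ with $|w-f|\le2\varepsilon$. For $m\ge j$ we have
$$\lambda^m_n+\kappa_m\le\lambda^j_n+2\kappa_j .$$

The constants $M_m$ are not controlled, but they disappear at the infinitesimal level. Let $U_{j,N}$ be the interior of the set on which $\lambda^j_n=0$ for all $n>N$. For fixed $j$ these open sets increase with $N$ and cover $E$, and $U_{0,0}=E$.

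Let $h\in Q_NE$, so that $V_n(\nu_{sh})=0$ for $n\le N$. For $z\in U_{j,N}$ and $m\ge j$, inequality (5) gives
$$|w_m(z+sh)+w_m(z-sh)-2w_m(z)|\le4\kappa_js^2\|h\|^2+2M_m|s|^p\|h\|^p .$$
The restriction of $w_m$ to a line with direction $h$ is of class $C^{1,1}$. Letting $s\to0$, we see that its second derivative is bounded by $4\kappa_j\|h\|^2$ almost everywhere on the part of the line lying in $U_{j,N}$. Integrating and letting $m\to\infty$, we obtain
$$|w(z+h)+w(z-h)-2w(z)|\le4\kappa_j\|h\|^2\quad\text{if }h\in Q_NE\text{ and }[z-h,z+h]\subset U_{j,N}.\tag{9}$$
The case $j=N=0$ and Lemma 2.3 show that $w\in C^{1,1}$.

Let $g=w*\mu_\varepsilon$. This function is $\Gamma$-periodic, is of class $C^{1,1}$, and satisfies $|g-f|\le(2+L)\varepsilon$. Fix $x$ and $j$. As the support of $\mu_\varepsilon$ is compact, there are an integer $N$ and an open ball $U$ centered at $x$ such that $U+\operatorname{supp}\mu_\varepsilon\subset U_{j,N}$. Then (9) holds for $g$, with $U$ in place of $U_{j,N}$. Integrating along lines, we get
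$$|r_xg(h)|\le2\kappa_j\|h\|^2\qquad\text{for small }h\in Q_NE .$$
The numbers $a_N$ of Lemma 3.2 are nonincreasing and $j$ is arbitrary, so they tend to $0$. Thus $g$ is twice differentiable everywhere, and $g''$ is bounded.

With $x$, $j$, $N$, and $U$ as above, write
$$g''(z)(h,h)=g''(z)(Q_Nh,Q_Nh)+g''(z)(P_Nh,\,h+Q_Nh).$$
For $z\in U$ the first term is at most $4\kappa_j\|h\|^2$ in absolute value. The second is continuous in $z$, uniformly for $\|h\|\le1$, because $\partial_1g,\dots,\partial_Ng$ are of class $C^{1,1}$. Hence
$$\limsup_{z\to x}\ \sup_{\|h\|\le1}|(g''(z)-g''(x))(h,h)|\le8\kappa_j$$
for every $j$, and $g''$ is continuous at $x$. The last assertion of the theorem follows from Proposition 1.1. ∎

By Corollary 1.4(a), the class $C^2$ cannot be replaced here by $C^{2,\alpha}_{\rm loc}$ for any $\alpha>0$. This is so even when $p$ is an even integer and $\|\cdot\|^p$ is a polynomial. We end by settling the second order question for all subspaces of $L_p$, $p>2$.

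**4.3. Corollary.** *Let $X$ be a closed subspace of $L_p(0,1)$, $2<p<\infty$. The following are equivalent:*

(a) *$X$ has an invariant regularization of class $C^2$;*

(b) *$X$ has a twice differentiable invariant regularization;*

(c) *$X$ contains no isomorphic copy of $\ell_2$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Corollary 1.4(b). By a theorem of Johnson and Odell [14], a subspace of $L_p$, $2<p<\infty$, which satisfies (c) is isomorphic to a subspace of $\ell_p$. Then (a) follows from Theorem 4.2 and the remark after Proposition 1.1. ∎
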